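# The three-halves law for dual upper bounds of American options

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how the dual upper bound for optimal stopping of a diffusion reacts to an error in the martingale. The standard estimate is linear in the error. We show that for a regular exercise boundary the true order is 3/2, in any dimension, and we express the constant through the excursions from that boundary. A first consequence is that a weakly optimal martingale which differs from the Doob martingale by a bounded Markovian integrand is surely optimal. A second is that plain sample average approximation (SAA), which can fail to reduce the variance for Bermudan options, is superefficient for American ones. With $n$ paths and a finite-dimensional Markovian family containing the Doob martingale, it finds this martingale at rate $n^{-1}$ and the price at rate $n^{-3/2}$. We derive the limit law, treat misspecified families, and verify all assumptions for the American put.

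*Keywords:* Optimal stopping, duality, smooth fit, excursions, sample average approximation

*MSC:* 60G40, 91G60, 65C05

## 1 Introduction

Pricing a contract that can be exercised at any moment up to $T$ amounts to computing

$$y^*=\sup_{\vartheta\le T}\mathsf E[Z_\vartheta], \tag{1.1}$$

where $Z$ is the discounted cash-flow and $\vartheta$ runs through the stopping times. Simulation based upper bounds rest on the representation of Rogers [2002] and Haugh and Kogan [2004],

$$y^*=\min_M\mathsf E[\mathcal Z(M)],\qquad \mathcal Z(M):=\sup_{t\le T}(Z_t-M_t), \tag{1.2}$$

where $M$ is a martingale with $M_0=0$. A minimizer is called *weakly optimal*. It is *surely optimal* if $\mathcal Z(M)=y^*$ almost surely, as is the case for the Doob martingale $M^*$ of the Snell envelope.

Every dual algorithm ends with some martingale $M^*-N$, and its bias is

$$\Delta(N):=\mathsf E[\mathcal Z(M^*-N)]-y^*.$$

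The usual error analysis relies on the Lipschitz estimate

$$0\le\Delta(N)\le \mathsf E\sup_t|N_t|, \tag{1.3}$$

see for instance Belomestny et al. [2009] and Alfonsi et al. [2024]. The latter authors point out that the price may be much more accurate than (1.3) suggests. For finitely many exercise dates, Belomestny et al. [2013] obtain a second order bias for nested estimators under a margin condition. We are not aware of a result that identifies the order of $\Delta$ in continuous time.

The behavior of $\Delta$ near zero also decides whether (1.2) can be solved well by minimizing a sample mean, as in Rogers [2002], Desai et al. [2012] and Bayer et al. [2023]. Our starting point is the paper of Belomestny, Bender and Schoenmakers [2021]. They give Bermudan examples in which $\Delta$ vanishes on a whole interval of martingales around $M^*$. The SAA solution then approaches the endpoints of this interval, its variance stays positive, and the price converges at best at the Monte Carlo rate. Their remedy is to replace $Z_0$ by an independent random variable $A$. This creates quadratic growth and gives a price error of order $n^{-1}$ for finite-dimensional families containing $M^*$.

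Other remedies are a randomization of the martingale (Belomestny and Schoenmakers [2021]) and variance penalization (Belomestny [2013]). The penalized method is exact with high probability if the family contains $M^*$. It is no longer a linear program, and its error bound is of first order in the approximation error.

The goal of this paper is to show that continuous exercise supplies a randomization of its own, stronger than an external one with bounded density. For Markovian $N$ and a uniformly regular exercise boundary we prove

$$\boxed{\ \lim_{\varepsilon\downarrow0}\frac{\Delta(\varepsilon N)}{\varepsilon^{3/2}}=\frac23\int\Big(\xi_-^{3/2}+\sqrt{2/\pi}\;\xi_+^{3/2}\Big)\,\nu(d\xi).\ } \tag{1.4}$$

Here $\nu$ describes the increment of $N$ over an excursion into the continuation region that starts at the optimal exercise point. The upper bound of order 3/2 holds for all bounded integrands, Markovian or not. The lower bound needs only local regularity, and it already gives the rates $n^{-1}$ and $n^{-3/2}$ for the unmodified SAA method.

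We use two classical ideas. One is the description of boundary excursions by a measure, see Maisonneuve [1975]. The other is that faster than quadratic growth of a criterion yields faster rates for its empirical minimizer, see Knight [1998], van der Vaart [1998] and, for linear stochastic programs, Yang and Yuan [2026].

Section 2 fixes the setting and explains the mechanism, and Section 3 gives an explicit example. The results on $\Delta$ are stated in Section 4 and those on SAA in Section 5. Section 6 treats the American put. The proofs are collected in Section 7.

## 2 Duality, near-optimal exercise times, and key idea

Let $W$ be an $m$-dimensional Brownian motion generating the filtration, and let

$$dX_t=\mu(t,X_t)\,dt+\sigma(t,X_t)\,dW_t,\qquad X_0=x_0\in\mathbb R^d .$$

The coefficients are smooth and bounded together with their derivatives, and $\sigma\sigma^\top$ is uniformly elliptic. We write $\bar X_t=(t,X_t)$, $\mathcal L$ for the generator of $\bar X$, $\mathsf P_z$ for the law when starting at $z=(t,x)$, and $\nabla$ for the spatial gradient.

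The cash-flow is $Z_t=g(\bar X_t)$ for $t<T$ and $Z_T=g_T(X_T)$. Both functions are continuous and of at most exponential growth, and $g_T\ge g(T,\cdot)$. Let $v$ be the value function, which we assume continuous. On $[0,T)\times\mathbb R^d$ put

$$u=v-g,\qquad \mathcal C=\{u>0\},\qquad \mathcal E=\{u=0\},\qquad \Gamma=\partial\mathcal C\cap\{0<t<T\}.$$

Throughout we assume $(0,x_0)\in\mathcal C$ and the early exercise premium representation

$$v(\bar X_t)=y^*+M_t^*-A_t^*,\qquad A_t^*=\int_0^t(f1_{\mathcal E})(\bar X_s)\,ds,$$

with a square-integrable martingale $M^*$ and a Borel function $f\ge0$. In the usual examples $f=-\mathcal Lg$.

**Definition 2.1** *A point of $\Gamma$ is* regular *if the following holds in a neighborhood of it. One has $\mathcal E=\{\rho\le0\}$ for a smooth $\rho$ with $\nabla\rho\ne0$, the function $f$ is continuous and positive on $\mathcal E$, and*

$$\lim_{\mathcal C\ni z\to z'}\frac{u(z)}{\rho(z)^2}=\frac{f(z')}{|\sigma^\top\nabla\rho|^2(z')},\qquad z'\in\Gamma. \tag{2.1}$$

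If smooth fit holds and $u$ is $C^{1,2}$ up to $\Gamma$ with $\mathcal Lu=f$, then (2.1) is Taylor's formula. For the smoothness of multi-asset exercise boundaries see Laurence and Salsa [2009]. We use a local and a uniform condition.

**(R)** The sections $\mathcal C_t=\{x:(t,x)\in\mathcal C\}$ are nonempty and connected, and there are regular points at arbitrarily small times.

**(U)** All points of $\Gamma$ are regular, and $\mathcal E=\{\rho\le0\}$ for some $\rho\in C^{1,2}([0,T)\times\mathbb R^d)$ such that, with constants $c_0,C_0>0$,

$$\begin{gathered}|\nabla\rho|+|\nabla^2\rho|\le C_0,\qquad \partial_t\rho\le C_0,\qquad |\nabla\rho|\ge c_0\ \text{ on }\{0<\rho<c_0\},\\ f\ge c_0\ \text{ on }\mathcal E,\qquad u\ge c_0\min(\rho_+,1)^2 .\end{gathered} \tag{2.2}$$

The bound on $\partial_t\rho$ is one-sided, so the exercise region may expand with unbounded speed near maturity. In a neighborhood of a regular point, (2.2) holds automatically.

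Let $G_t=u(\bar X_t)$ for $t<T$ and $G_T=0$. Then $\tau=\inf\{t:G_t=0\}$ is the first optimal exercise time. The *slack*

$$S_t:=y^*-(Z_t-M_t^*)=G_t+A^*_t$$

is nonnegative and vanishes at $\tau$. For every square-integrable martingale $N$ with $N_0=0$,

$$\mathcal Z(M^*-N)=y^*+N_\tau+R(N),\qquad R(N):=\sup_t\,(N_t-N_\tau-S_t)\ge0. \tag{2.3}$$

Hence $\Delta(N)=\mathsf E R(N)$, and $\Delta$ is convex with $\Delta(0)=0$. Define

$$\tau_y=\inf\{t:G_t\le y\},\qquad \kappa_y=\inf\{t:A_t^*>y\}\wedge T,\qquad I_y=[\tau_y,\kappa_y].$$

Since $\mathcal E$ is closed, $G_{\kappa_y}=0$. Therefore

$$\tau_y,\ \tau,\ \kappa_y\ \in\ \{t:S_t\le y\}\subset I_y. \tag{2.4}$$

The key idea can now be described informally. At the two ends of $I_y$, the pathwise maximum is offered an alternative worth at least $y^*-y$, just as it would be by a random initial value. By smooth fit, $X$ is at distance of order $\sqrt y$ from $\Gamma$ at time $\tau_y$. So $I_y$ is long with probability of order $\sqrt y$. On this event a perturbation $\varepsilon N$ gains an amount of order $\varepsilon$, provided $y\lesssim\varepsilon$. The product is $\varepsilon^{3/2}$.

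## 3 An explicit example

Let $X=x_0+W$ be scalar with $x_0>0$, and let $Z_t=T-t$ for $t<T$ and $Z_T=(X_T)_+^2$. Itô's formula gives

$$v(t,x)=x_+^2+T-t,\qquad u=x_+^2,\qquad A^*_t=\int_0^t1_{\{X_s\le0\}}\,ds .$$

Both (R) and (U) hold with $\rho=x$ and $f=1$. Take $N=W$. By (4.1) below, the density of $\nu$ is the joint density of $(\min X,X_T)$ at $(0,\xi)$:

$$\nu(d\xi)=\frac{2(x_0+\xi)}{\sqrt{2\pi T^3}}\,e^{-(x_0+\xi)^2/2T}\,1_{\{\xi>0\}}\,d\xi .$$

With $c_*=\frac23\int\xi^{3/2}\,\nu(d\xi)$, formula (1.4) reads

$$\Delta(-\varepsilon W)\sim c_*\,\varepsilon^{3/2},\qquad \Delta(\varepsilon W)\sim\sqrt{2/\pi}\;c_*\,\varepsilon^{3/2}.$$

The first bias comes from paths that narrowly miss the exercise region. The second comes from paths that visit it briefly and then leave.

## 4 The order of the duality gap

We call $N$ *Markovian* if $N=\int_0^\cdot h(\bar X_s)\,dW_s$ for a bounded Borel function $h$. An $\mathbb R^K$-valued Markovian $N$ is *nondegenerate* if $\psi\cdot N_\tau$ is not almost surely zero for any $\psi\neq0$.

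**Theorem 4.1** *Assume (R). For every nondegenerate Markovian $N$ there is $c>0$ such that*

$$\Delta(\psi\cdot N)\ge c\,|\psi|^{3/2},\qquad |\psi|\le1 .$$

*In particular, if $N$ is a scalar Markovian martingale and $M^*-N$ is weakly optimal, then $N=0$ on $[0,\tau]$ and $M^*-N$ is surely optimal.*

The Markov property is essential. Let $0<y<u(0,x_0)$, and let $N$ be $W^1$ stopped at $\tau_y$ or when $|W^1|$ reaches $y/2$, whichever comes first. Then $R(N)=0$, although $N_\tau$ has positive variance.

The converse inequality needs no Markov property. Let $\|H\|_p$ be the norm in $L^p(dt\otimes\mathsf P)$, and put $\gamma_p=3p/(2p+1)$ and $\gamma_\infty=3/2$.

**Theorem 4.2** *Assume (U) and let $4<p\le\infty$. There is $C_p<\infty$ such that for all progressively measurable $H$,*

$$\Delta\Big(\int_0^\cdot H\,dW\Big)\le C_p\,\|H\|_p^{\gamma_p}.$$

*If (R) also holds, the exponent $\gamma_p$ cannot be increased, even for small $\|H\|_p$.*

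**Theorem 4.3** *Assume (U) and let $N$ be Markovian with values in $\mathbb R^K$. There is a measure $\nu$ on $\mathbb R^K\setminus\{0\}$ such that*

$$\nu(\varphi)=\lim_{y\downarrow0}y^{-1/2}\,\mathsf E\,\varphi(N_\tau-N_{\tau_y}) \tag{4.1}$$

*for all bounded Lipschitz $\varphi$ vanishing near zero. For every $\psi\in\mathbb R^K$,*

$$\lim_{\varepsilon\downarrow0}\frac{\Delta(\varepsilon\psi\cdot N)}{\varepsilon^{3/2}}=\Phi(\psi):=\frac23\int\Big((\psi\cdot\xi)_-^{3/2}+\sqrt{2/\pi}\,(\psi\cdot\xi)_+^{3/2}\Big)\,\nu(d\xi)<\infty .$$

*If (R) holds and $N$ is nondegenerate, then $\Phi$ is strictly convex and positive away from zero.*

**Discussion:** Theorem 4.2 applies regardless of how the martingale was produced. Suppose, for example, that the integrand of $M^*$ is Lipschitz in space and $\frac12$-Hölder in time, as in Section 3. Freezing it on $J$ equal intervals gives an error with $\|H\|_p=O(J^{-1/2})$ for all finite $p$. The bias is then $O(J^{-3/4+\epsilon})$ for every $\epsilon>0$, whereas (1.3) gives $O(J^{-1/2})$.

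## 5 Empirical dual optimization without randomization

Fix a nondegenerate Markovian $N$ with values in $\mathbb R^K$ and consider the affine family

$$M(\psi)=M^*-D-\psi\cdot N,\qquad\psi\in\mathbb R^K .$$

The square-integrable martingale $D$, with $D_0=0$, is the approximation error and need not be Markovian. The origin of the parametrization may be any member of the family, since the algorithm does not depend on it.

We allow the supremum to be computed on a deterministic set of dates $\mathbb T\subset[0,T]$, and denote the result by $\mathcal Z^{\mathbb T}$. Put

$$\omega=\sup_{|\psi|\le1}\mathsf E\big[\mathcal Z(M(\psi))-\mathcal Z^{\mathbb T}(M(\psi))\big].$$

This quantity tends to zero with the mesh of $\mathbb T$ if $T\in\mathbb T$. Let $\psi_n$ minimize the average of $\mathcal Z^{\mathbb T}(M(\psi))$ over $n$ independent paths. For finite $\mathbb T$ this is the linear program of Desai et al. [2012].

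**Theorem 5.1** *Assume (R). There is a constant $C$, independent of $D,\mathbb T,n$ and $\alpha\in(0,1)$, with the following property. Put*

$$\delta=\Delta(D)+\Delta(-D)+\omega,\qquad r=C\Big(\delta^{2/3}+\frac1{\alpha^2n}\Big),$$

*and suppose $r\le1$. Then with probability at least $1-\alpha$ minimizers exist, and each of them satisfies*

$$|\psi_n|\le r,\qquad \Delta(D+\psi_n\cdot N)\le\Delta(D)+\omega+\frac{Cr}{\alpha\sqrt n}.$$

*If (U) also holds and the integrand of $D$ is bounded by $\eta$, the last bound is at most $C_\alpha(\eta^{3/2}+\omega+n^{-3/2})$.*

Suppose $D=0$ and $\omega=O(n^{-3/2})$. Given the training sample, $\mathcal Z(M(\psi_n))$ has bias $O_{\mathsf P}(n^{-3/2})$. Its standard deviation is $O_{\mathsf P}(n^{-1})$, because $|\mathcal Z(M(\psi))-y^*|\le|\psi|\sup_t|N_t|$. So under (R) alone, its average $y_n$ over $n$ new paths satisfies

$$y_n-y^*=O_{\mathsf P}(n^{-3/2}).$$

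These rates are exact.

**Theorem 5.2** *Assume (R), (U), $D=0$ and $\mathbb T=[0,T]$. Let $\zeta,\zeta'$ be independent centered Gaussian vectors with the covariance of $N_\tau$, and let $V$ be the unique minimizer of $\psi\mapsto\psi\cdot\zeta+\Phi(\psi)$. Then $V\ne0$ almost surely, and:*

*(i)* Plain SAA: *One has*

$$n\psi_n\Rightarrow V,\qquad n^{3/2}\Delta(\psi_n\cdot N)\Rightarrow\Phi(V),\qquad n^{3/2}(y_n-y^*)\Rightarrow\Phi(V)+V\cdot\zeta'.$$

*(ii)* Randomized SAA: *Let $A$ be independent of $W$, with bounded density and $p_A=\mathsf P(A<y^*)>0$. If $\psi_n^A$ minimizes the sample average of $\max\{A,\mathcal Z(M(\psi))\}$, then $n\psi_n^A\Rightarrow V/p_A$.*

**Discussion:** Accuracy $\epsilon$ requires of order $\epsilon^{-2/3}$ paths. In the Bermudan example of Belomestny et al. [2021] the corresponding orders are $\epsilon^{-2}$ without randomization and $\epsilon^{-1}$ with it. By (ii), in the present setting the initial randomization is asymptotically equivalent to discarding a fraction $1-p_A$ of the sample.

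Our constants depend on $N$, and we make no claim about dictionaries that grow with $n$. On a fixed coarse grid the term $\omega$ dominates, so the case for randomizing Bermudan problems is unaffected.

## 6 The American put

Let $X$ be the log-price in a Black–Scholes model with volatility $\sigma$, interest rate $r$ and dividend yield $q\in[0,r)$. For strike 1, take

$$g(t,x)=e^{-rt}(1-e^x),\qquad g_T(x)=e^{-rT}(1-e^x)_+ .$$

Omitting the positive part before $T$ changes neither $v$ nor $M^*$, since early exercise out of the money is never optimal.

We use the following known facts; see Peskir and Shiryaev [2006] and Bayraktar and Xing [2009]. One has $\mathcal E=\{x\le b(t)\}$, where $b$ is negative, nondecreasing and smooth on $[0,T)$. The price $e^{rt}v$ is $C^1$ for $t<T$, nonincreasing in $t$ and convex in $e^x$. The premium representation holds with $f=e^{-rt}(r-qe^x)$.

Put $\rho=x-b(t)$. All conditions in (2.2) except the last are immediate. In $\mathcal C$, the function $\tilde u=e^{rt}u$ satisfies

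$$\tfrac12\sigma^2\tilde u_{xx}+\mu\tilde u_x=r-qe^x+r\tilde u-\tilde u_t\ \ge\ r-qe^x,$$

and $\tilde u=\tilde u_x=\tilde u_t=0$ on $\Gamma$. The equation gives (2.1). The right-hand side of the inequality is bounded away from zero on a strip $0<\rho\le c$, uniformly in $t$. Integrating twice gives $\tilde u\ge c'\rho^2$ on that strip. By convexity $\tilde u$ is nondecreasing in $x$, and the last condition in (2.2) follows.

Thus (R) and (U) hold up to maturity, and all theorems above apply. They also apply to a put on the geometric mean of $d$ assets whose effective dividend yield lies in $[0,r)$, with perturbations depending on all $d$ coordinates.

**Remark 6.1** If one keeps the positive part in $g$, then (R) still holds but the upper bound fails. Let $s=c/\log(1/\varepsilon)$ with $c$ small. The event $\{\tau>T-s,\ X_{T-s}\ge1\}$ has probability bounded away from zero. On it, the conditional probability that $X$ reaches $0$ before $T$ is $O(\varepsilon^2)$. Hence $S_{T-s}=O(\varepsilon^2)$, and $\tau=T$ except with conditional probability $O(\varepsilon^2)$. Choosing $t=T-s$ in (2.3) gives, for small $\varepsilon$,

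$$\Delta(\varepsilon W)\ge c'\varepsilon/\sqrt{\log(1/\varepsilon)} .$$

Ruling out exercise out of the money, in the spirit of Joshi [2007] and Broadie and Cao [2008], therefore improves the order of the bias and not merely the constant.

## 7 Proofs

### 7.1 Preliminaries

Constants $c,C$ may change from line to line. Under $\mathsf P_z$, with $z=(t,x)$, all hitting times and the process $A^*$ are started at time $t$. Let

$$e_r=\inf\{s\ge t:|X_s-x|\ge r\}\wedge(t+r^2).$$

For stopping times $\vartheta\in[t,T]$ we have $\mathsf E_z|X_\vartheta-x|^2\le C\,\mathsf E_z[\vartheta-t]$. Markov's inequality then gives

$$\mathsf P_z(e_r\le\vartheta)\le Cr^{-2}\,\mathsf E_z[\vartheta\wedge e_r-t]. \tag{7.1}$$

**Lemma 7.1** *Let $\mathcal N$ be a sufficiently small neighborhood of a regular point or, under (U), all of $[0,T)\times\mathbb R^d$. There are $r_0,\ell_0>0$ such that the following holds uniformly in $z\in\mathcal N$ and $y>0$ with $u(z)\le y$.*

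*(i) Let $\sqrt y\le\ell\le\ell_0$, and let $\vartheta\le\kappa_y\wedge e_{r_0}$ be a stopping time before which $\rho(\bar X)\le\ell$. Then $\mathsf E_z[\vartheta-t]\le C\ell\sqrt y$.*

*(ii) For $r\le r_0$, one has $\mathsf E_z[\kappa_y\wedge e_r-t]\le Cr\sqrt y$ and $\mathsf P_z(e_r\le\kappa_y)\le C\sqrt y/r$.*

*(iii) For $q>1/2$, one has $\mathsf E_z(\kappa_y-t)^q\le C_q\sqrt y$. Consequently, if $N$ has a bounded integrand,*

$$\mathsf E_z\sup_{t\le s\le\kappa_y}|N_s-N_t|^p\le C_p\sqrt y,\qquad p>1. \tag{7.2}$$

**Proof.** In the local case choose $\mathcal N$ and $r_0$ so that (2.2) holds along the path up to $e_{r_0}$.

(i) Put $\delta=\sqrt y$. For small $\ell_0$, (2.2) gives $\rho(z)\le C\delta$. Define

$$F(a)=\begin{cases}0,&a\le-\delta,\\ (a+\delta)^2/(2\delta),&-\delta\le a\le0,\\ \delta/2+a-a^2/(2\ell),&0\le a\le\ell .\end{cases}$$

Then $F\ge0$, the derivative $F'$ is Lipschitz, and $0\le F'\le1$. Since $\mathcal L\rho\le C$, for small $\ell_0$ we have on $\{\rho\le\ell\}$

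$$F'(\rho)\,\mathcal L\rho+\tfrac12F''(\rho)\,|\sigma^\top\nabla\rho|^2\le\frac C\delta1_{\mathcal E}-\frac c\ell1_{\mathcal C}.$$

The time spent in $\mathcal E$ before $\vartheta$ is at most $y/c_0$. Apply Itô's formula up to $\vartheta\wedge T'$ and let $T'\uparrow T$. This gives

$$\frac c\ell\,\mathsf E_z\int_t^\vartheta1_{\mathcal C}(\bar X_s)\,ds\le F(\rho(z))+\frac{Cy}\delta\le C\delta .$$

Adding the two occupation times proves (i).

(ii) Both bounds are trivial if $r\le\sqrt y$. Otherwise the bounds on $\nabla\rho$ and $\partial_t\rho$ give $\rho(\bar X)\le Cr$ before $e_r$. After decreasing $r_0$, apply (i) with $\ell=Cr$, and then (7.1).

(iii) The event $\kappa_y-t\ge r^2$ implies $e_r\le\kappa_y$. So $\mathsf P_z(\kappa_y-t\ge s)\le C\sqrt{y/s}$ for $s\le r_0^2$, and by monotonicity for all $s\le T$. Integrate this bound, and use the Burkholder–Davis–Gundy (BDG) inequality for (7.2). ∎

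Now fix an $\mathbb R^K$-valued Markovian $N$. A *test function* is a bounded Lipschitz function $\varphi$ vanishing on some ball $\{|\xi|\le2\eta\}$. Distinguishing the cases $|\beta|\le\eta$ and $|\beta|>\eta$, one finds

$$|\varphi(\alpha+\beta)-\varphi(\beta)|\le C\big(|\alpha|^2+|\alpha|1_{\{|\beta|>\eta\}}\big). \tag{7.3}$$

Write $w_\varphi(z)=\mathsf E_z\varphi(N_\tau-N_t)$.

**Lemma 7.2** *For every regular point $z^\circ=(t^\circ,x^\circ)$ there is a measure $\nu_{z^\circ}$ on $\mathbb R^K\setminus\{0\}$ such that*

$$\lim_{\mathcal C\ni z\to z^\circ}\frac{w_\varphi(z)}{\sqrt{u(z)}}=\nu_{z^\circ}(\varphi)$$

*for all test functions. Put $\nu=\mathsf E[\nu_{\bar X_\tau};\ \bar X_\tau\text{ regular}]$. If (R) holds and $N$ is nondegenerate, then $\nu(\psi\cdot\xi\neq0)>0$ for all $\psi\ne0$.*

**Proof.** Let $e$ be the exit time from $Q_r=\{|t-t^\circ|<r^2,\ |x-x^\circ|<r\}$, with $r$ small. For $z\in Q_{r/2}\cap\mathcal C$ we have $e_{r/2}\le e\le e_{2r}$. Put $\alpha=N_{e\wedge\tau}-N_t$ and $\beta=N_\tau-N_{e\wedge\tau}$. Lemma 7.1 with $y=u(z)$ gives

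$$\mathsf E_z|\alpha|^2\le Cr\sqrt{u(z)},\qquad \mathsf P_z(e<\tau)\le C\sqrt{u(z)}/r .$$

On $\{e<\tau\}$ we have $u(\bar X_e)\le Cr^2$ by (2.1), so $\mathsf P_z(|\beta|>\eta\,|\,\mathcal F_e)\le Cr$ by (7.2). Now (7.3) and the Cauchy–Schwarz inequality yield

$$|w_\varphi(z)-w^r(z)|\le Cr\sqrt{u(z)},\qquad w^r(z):=\mathsf E_z[w_\varphi(\bar X_e);\ e<\tau].$$

The function $w^r$ tends to zero at $\Gamma\cap Q_{r/2}$. By Lemma A.1 and (2.1), $w^r/\sqrt u$ has a limit at $z^\circ$. Since $r$ is arbitrary, so has $w_\varphi/\sqrt u$.

By (7.2), the measures $\mathsf P_z(N_\tau-N_t\in\cdot)/\sqrt{u(z)}$ have bounded moments of every order $p>1$. Hence the limit is represented by a measure $\nu_{z^\circ}$, and the convergence extends to $\varphi(\xi)=(\psi\cdot\xi)^2$.

Now assume (R). Any two points of $\mathcal C$ at different times are joined by a curve $s\mapsto(s,x_s)$ in $\mathcal C$. To see this, cover the time interval by finitely many open intervals, on each of which some fixed $x$ stays in $\mathcal C$. In each overlap, move quickly from one such $x$ to the next along a path in a connected section.

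For $\varphi(\xi)=(\psi\cdot\xi)^2$ we have

$$w_\varphi(z)=\mathsf E_z\int_t^\tau|h^\top\psi|^2(\bar X_s)\,ds .$$

By nondegeneracy, $h^\top\psi\ne0$ on a subset of $\mathcal C\cap\{t>t_1\}$ of positive Lebesgue measure, for some $t_1>0$. Lemma A.2 shows that $w_\varphi>0$ on $\mathcal C\cap\{t\le t_1\}$. If $t^\circ<t_1$ and $r$ is small, it follows that $w_\varphi\ge w^r>0$ in $Q_r\cap\mathcal C$. Lemma A.1 then gives $\nu_{z^\circ}(\varphi)>0$.

Finally, $\bar X_\tau$ is a regular point with $\tau<t_1$ with positive probability. Indeed, apply Lemma A.2 to a curve that runs in $\mathcal C$ to the vicinity of such a point and crosses $\Gamma$ there. ∎

The next lemma describes what happens after $\tau$. Start at a regular point $z^\circ$, fix $L\ge1$, and put

$$\lambda=\inf\{s:G_s\ge L^2y\}\wedge T,\qquad \lambda'=\inf\{s\ge\lambda:G_s=0\},\qquad E_y=\{\lambda<\kappa_y\}.$$

The process $A^*$ is constant on $[\lambda,\lambda']$. So on $E_y$ we have $\lambda'\le\kappa_y$ and $S_{\lambda'}\le y$.

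**Lemma 7.3** *Let $B$ be a standard Brownian motion and $P_L=\mathsf E[1-e^{-|B_1|/L}]$. For every test function, as $y\downarrow0$,*

$$y^{-1/2}\,\mathsf E_{z^\circ}[\varphi(N_{\lambda'}-N_{t^\circ});\ E_y]\to LP_L\,\nu_{z^\circ}(\varphi). \tag{7.4}$$

*Under (U), moreover,*

$$y^{-1/2}\,\mathsf E_{z^\circ}\varphi(N_{\kappa_y}-N_{t^\circ})\to\sqrt{2/\pi}\;\nu_{z^\circ}(\varphi). \tag{7.5}$$

**Proof.** Use the clock $t=t^\circ+ys/f(z^\circ)$. By Itô's formula, the process

$$\frac{\sqrt{f(z^\circ)}}{|\sigma^\top\nabla\rho|(z^\circ)}\,\frac{\rho(\bar X_t)}{\sqrt y},$$

stopped at $e_{r_0}$, converges in law to $B_s$. By (2.1), and since $B$ spends no time at zero, $(G_t/y,\,A_t^*/y)$ converges jointly to $\big((B_s)_+^2,\int_0^s1_{\{B\le0\}}\big)$.

Let $\Lambda$ be the time $B$ spends below zero before reaching $L$. The Feynman–Kac formula gives $\mathsf Ee^{-\theta\Lambda}=(1+L\sqrt{2\theta})^{-1}$. Thus $\Lambda$ has the law of $(L\mathbf e/B_1)^2$, with $\mathbf e$ an independent standard exponential variable. This law has no atoms, so

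$$\mathsf P_{z^\circ}(E_y)\to\mathsf P(\Lambda<1)=P_L .$$

Put $\vartheta=\lambda\wedge\kappa_y$. Lemma 7.1(i) with $\ell=CL\sqrt y$ gives $\mathsf E_{z^\circ}[\vartheta\wedge e_{r_0}-t^\circ]=O(y)$. By (7.1),

$$\mathsf P_{z^\circ}(e_r\le\vartheta)=O(y)\ \text{ for each fixed }r\le r_0,\qquad\text{and so}\quad \mathsf E_{z^\circ}[\vartheta-t^\circ]=O(y). \tag{7.6}$$

Let $\alpha=N_\vartheta-N_{t^\circ}$ and $\beta=(N_{\lambda'}-N_\lambda)1_{E_y}$. Then $\mathsf E_{z^\circ}|\alpha|^2=O(y)$. On $E_y\cap\{\bar X_\lambda\in\mathcal N\}$, (7.2) bounds the conditional probability of $|\beta|>\eta$ by $CL\sqrt y$. By (7.3) and (7.6), the expectation in (7.4) therefore equals

$$\mathsf E_{z^\circ}[w_\varphi(\bar X_\lambda);\ E_y]+O(y).$$

Since $u(\bar X_\lambda)=L^2y$ on $E_y$, Lemma 7.2 and (7.6) give (7.4).

For (7.5), the complement of $E_y$ contributes at most $\mathsf E_{z^\circ}|\varphi(\alpha)|=O(y)$. On $E_y$ put $\beta'=N_{\kappa_y}-N_{\lambda'}$. Under (U), (7.2) gives $\mathsf E_{z^\circ}[|\beta'|^2\,|\,\mathcal F_{\lambda'}]\le C\sqrt y$, with $C$ independent of $L$. By (7.3), adding $\beta'$ to the argument in (7.4) changes the expectation by at most

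$$C\sqrt y\,\mathsf P_{z^\circ}(E_y)+Cy^{1/4}\,\mathsf P_{z^\circ}(|\alpha+\beta|>\eta,\ E_y)=C\sqrt y\,P_L+o(\sqrt y).$$

As $L\to\infty$, we have $P_L\to0$ and $LP_L\to\mathsf E|B_1|=\sqrt{2/\pi}$. ∎

### 7.2 Proof of Theorem 4.1

As $y\downarrow0$ we have $\tau_y\uparrow\tau$, and $u(\bar X_{\tau_y})=y$ on $\{\tau_y<T\}$ for small $y$. The strong Markov property gives

$$y^{-1/2}\,\mathsf E\varphi(N_\tau-N_{\tau_y})=\mathsf E\big[(w_\varphi/\sqrt u)(\bar X_{\tau_y});\ \tau_y<T\big]. \tag{7.7}$$

For $\varphi\ge0$ the lower limit is at least $\nu(\varphi)$, by Lemma 7.2 and Fatou's lemma.

Fix a unit vector $\psi_0$. By Lemma 7.2 there are $a>0$ and a compactly supported test function $0\le\varphi\le1$ with $\nu(\varphi)>0$, whose support lies either in $\{\psi_0\cdot\xi<-3a\}$ or in $\{\psi_0\cdot\xi>3a\}$. For unit vectors $\psi$ near $\psi_0$ the same inclusion holds with $2a$ in place of $3a$. Take $y=a\varepsilon$.

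In the first case, choosing $t=\tau_y$ in (2.3) gives

$$R(\varepsilon\psi\cdot N)\ge a\varepsilon\,\varphi(N_\tau-N_{\tau_y}).$$

In the second case, restart at $\tau$ on the event that $\bar X_\tau$ is regular, take $L=1$ and choose $t=\lambda'$. This gives

$$R(\varepsilon\psi\cdot N)\ge a\varepsilon\,\varphi(N_{\lambda'}-N_\tau)1_{E_y}.$$

By (7.7), or by (7.4) and Fatou's lemma, we obtain $\Delta(\varepsilon\psi\cdot N)\ge c\varepsilon^{3/2}$ for small $\varepsilon$, uniformly in $\psi$ near $\psi_0$. Finitely many such neighborhoods cover the unit sphere. Since $\Delta$ is nondecreasing along rays, the bound extends to $\varepsilon\le1$.

For the last assertion, $\Delta(N)=0$ forces $N_\tau=0$ by the case $K=1$. Hence $N=0$ on $[0,\tau]$. Also $R(N)=0$ almost surely, so (2.3) gives sure optimality. ∎

### 7.3 Proof of Theorem 4.2

Let $N=\int H\,dW$ and $\varepsilon=\|H\|_p$, and let $O_y$ be the oscillation of $N$ on $I_y$. Sorting the times in (2.3) by the size of $S_t$ and using (2.4), we get

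$$R(N)\le\sup_{y\in2^{\mathbb Z}}(O_{2y}-y)_+ . \tag{7.8}$$

Lemma 7.1, applied at $\tau_y$, gives $\mathsf E|I_y|^q\le C_q\sqrt y$ for all $y>0$ and $q>1/2$.

Let $p/(p-1)<k<p$, which for $p=\infty$ means $k>1$. Then $q:=k(\frac12-\frac1p)/(1-\frac kp)$ exceeds $\frac12$. The BDG and Hölder inequalities give

$$\mathsf EO_y^k\le C\,\mathsf E\Big(\int_{I_y}|H|^2dt\Big)^{k/2}\le C\varepsilon^k\big(\mathsf E|I_y|^q\big)^{1-k/p}\le C\varepsilon^ky^{(1-k/p)/2}. \tag{7.9}$$

With $y_0=\varepsilon^{2\gamma_p/3}$ it follows that

$$\mathsf E(O_{2y}-y)_+\le y^{1-k}\,\mathsf EO_{2y}^k\le C\varepsilon^{\gamma_p}\,(y/y_0)^{\frac32(1-k/\gamma_p)} .$$

Since $p>4$, we have $\gamma_p>p/(p-1)$. So we may take $k$ slightly below $\gamma_p$ for $y\le y_0$, and slightly above it for $y>y_0$. Summing over $y\in2^{\mathbb Z}$ proves the bound.

For $p=\infty$, the same argument with $(O_{2y}-y)_+^2\le y^{2-k}O_{2y}^k$ and $k\in\{2,3\}$ gives

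$$\mathsf ER(N)^2\le C\|H\|_\infty^{5/2}. \tag{7.10}$$

For sharpness, note that the proof of Theorem 4.1 for $N=W^1$ uses only increments inside $I_{a\varepsilon}$. Hence $\int\varepsilon1_{I_{a\varepsilon}}\,dW^1$ also has bias at least $c\varepsilon^{3/2}$. Its integrand has $L^p$-norm at most $C\varepsilon^{1+1/(2p)}$, and $(1+\frac1{2p})\gamma_p=\frac32$. ∎

### 7.4 Proof of Theorem 4.3

Under (U), Lemma 7.1 gives

$$|w_\varphi(z)|\le C\,\mathsf E_z[\tau-t]\le C(T-t)^{1/4}\sqrt{u(z)} .$$

So the integrand in (7.7) is bounded, and it tends to zero on $\{\tau=T\}$. This proves (4.1) for the measure $\nu$ of Lemma 7.2. Likewise, (7.5), (7.2) and dominated convergence give

$$y^{-1/2}\,\mathsf E\varphi(N_{\kappa_y}-N_\tau)\to\sqrt{2/\pi}\;\nu(\varphi). \tag{7.11}$$

By (7.2) with $p=3/2$, the function $\Phi$ is finite. Its integrand is a strictly convex function of $\psi\cdot\xi$ that vanishes only at zero, so the last assertion of the theorem follows from Lemma 7.2.

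It remains to prove (1.4) for scalar $N$. Fix $a>0$, $L>1$ and $0<\eta<a/4$. Put $y=L\varepsilon$, $\mathcal K=\{t:S_t\le y\}$, and

$$R_\varepsilon=R(\varepsilon N)/\varepsilon,\qquad R'=\sup_{t\in\mathcal K}\,(N_t-N_\tau-S_t/\varepsilon).$$

Then $0\le R'\le O_y$, where $O_y$ is again the oscillation of $N$ on $I_y$. Below, $C$ does not depend on $a,L,\eta$.

*Step 1: truncation.* As in (7.8),

$$0\le R_\varepsilon-R'\le\sum_{i\ge0}(O_{2^{i+1}y}-2^iL)_+ .$$

By (7.9) with $k=2$, the mean of the sum is at most $C\sqrt{\varepsilon/L}$. Next, $R_\varepsilon>b$ implies $O_{2^{i+1}b\varepsilon}>2^ib$ for some $i\ge0$. By (7.9) with $k=5/4$, this gives $\mathsf P(R_\varepsilon>b)\le C\sqrt\varepsilon\,b^{-3/4}$. Integrating over $b\in(0,a)$, we conclude that

$$\big|\mathsf ER_\varepsilon-\mathsf E(R'-a)_+\big|\le C\sqrt\varepsilon\,\big(a^{1/4}+L^{-1/2}\big). \tag{7.12}$$

*Step 2: there is at most one large excursion.* The set $\mathcal K$ is closed, because $S$ is lower semicontinuous. Put $\varsigma_0=\tau_y$ and

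$$\varsigma_{i+1}=\inf\{t\in\mathcal K:\ t>\varsigma_i,\ |N_t-N_{\varsigma_i}|\ge\eta\},\qquad\inf\emptyset=\infty .$$

On $\{\varsigma_i<T\}$ we have $u(\bar X_{\varsigma_i})\le y$, and $A^*$ increases by at most $y$ between $\varsigma_i$ and the end of $\mathcal K$. By (7.2),

$$\mathsf P(\varsigma_{i+1}<\infty\,|\,\mathcal F_{\varsigma_i})\le C\sqrt y/\eta^2 .$$

Hence $\mathsf P(\varsigma_2<\infty)=O(\varepsilon)$. Let $\Omega_0=\{\varsigma_2=\infty,\ O_y\le L\}$. Since $\mathsf E[O_y;\ O_y>L]\le\mathsf EO_y^2/L$, we obtain

$$\mathsf E[R'+L;\ \Omega_0^c]\le C\sqrt{\varepsilon/L}+O(\varepsilon). \tag{7.13}$$

*Step 3: a pathwise comparison.* For $s\ge2\eta$ define

$$\Psi(s)=\int_0^L\Big(1_{\{N_{\tau_{b\varepsilon}}-N_\tau>b+s\}}+1_{\{N_{\kappa_{b\varepsilon}}-N_\tau>b+s\}}\Big)\,db\ \le\ 2L.$$

We claim that

$$\Psi(a+2\eta)\le(R'-a)_+\le\Psi(a-2\eta)\qquad\text{on }\Omega_0. \tag{7.14}$$

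On $\Omega_0$, split $\mathcal K$ into its parts before $\varsigma_1$ and from $\varsigma_1$ on. On each part $N$ oscillates by at most $2\eta$. The part containing $\tau$ contributes neither to $\Psi(s)$ nor to $(R'-a)_+$. Call the other part $\mathcal K'$. If it is empty, all terms in (7.14) vanish. Otherwise put

$$b'=\inf_{\mathcal K'}S/\varepsilon,\qquad j=\sup_{\mathcal K'}(N-N_\tau)\le L .$$

By (2.4), the times $\tau_{b\varepsilon}$ and $\kappa_{b\varepsilon}$ lie in $\mathcal K$ and have slack at most $b\varepsilon$. So for $b<b'$ neither lies in $\mathcal K'$. For $b>b'$ the interval $I_{b\varepsilon}$ meets $\mathcal K'$ and contains $\tau$, so exactly one of its endpoints lies in $\mathcal K'$. Therefore

$$(j-b'-s-2\eta)_+\le\Psi(s)\le(j-b'-s)_+ .$$

By its definition, $(R'-a)_+$ satisfies the same two bounds with $s=a$. This proves (7.14).

*Step 4: passage to the limit.* Apply (4.1) and (7.11) at level $b\varepsilon$. They extend to the indicators in $\Psi$ for all but countably many $b$, and (7.9) provides domination. Thus

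$$\varepsilon^{-1/2}\,\mathsf E\Psi(s)\to\int_0^L\sqrt b\,\Big(\nu(\xi<-b-s)+\sqrt{2/\pi}\;\nu(\xi>b+s)\Big)\,db .$$

Combine this with (7.12)–(7.14). Then let $a,\eta\downarrow0$ and $L\uparrow\infty$. Monotone convergence and $\int_0^x\sqrt b\,db=\frac23x^{3/2}$ give (1.4). ∎

### 7.5 Proof of Theorem 5.1

Let $\mathcal Q(\psi)=\mathsf E\mathcal Z^{\mathbb T}(M(\psi))$, and let $\mathcal Q_n$ be its empirical version. By convexity,

$$\Delta(D+\psi\cdot N)\ge2\Delta(\psi\cdot N/2)-\Delta(-D).$$

Theorem 4.1 therefore gives $\mathcal Q(\psi)-\mathcal Q(0)\ge c|\psi|^{3/2}-\delta$ for $|\psi|\le1$.

The map $\psi\mapsto\mathcal Z^{\mathbb T}(M(\psi))$ has Lipschitz constant $\sup_t|N_t|$. By Lemma A.3 and Markov's inequality, with probability at least $1-\alpha$,

$$\sup_{|\psi|\le r}\big|(\mathcal Q_n-\mathcal Q)(\psi)-(\mathcal Q_n-\mathcal Q)(0)\big|\le\frac{C_1r}{\alpha\sqrt n}.$$

If the constant $C\ge C_1$ in the definition of $r$ is large enough, then $cr^{3/2}>\delta+C_1r/(\alpha\sqrt n)$. So $\mathcal Q_n>\mathcal Q_n(0)$ on the sphere $|\psi|=r$. By convexity, minimizers exist and lie inside this sphere. Finally,

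$$\Delta(D+\psi_n\cdot N)\le\mathcal Q(\psi_n)-y^*+\omega\le\mathcal Q(0)-y^*+\omega+\frac{C_1r}{\alpha\sqrt n},$$

and $\mathcal Q(0)-y^*\le\Delta(D)$. The last assertion follows from Theorem 4.2 and $\delta^{2/3}n^{-1/2}\le\delta+n^{-3/2}$. ∎

### 7.6 Proof of Theorem 5.2

By Theorem 4.3, the function $\Phi$ is strictly convex and comparable to $|\psi|^{3/2}$. So $V$ exists and is unique, and $V\ne0$ whenever $\zeta\ne0$.

(i) Let $\mathsf E_n$ denote the sample mean. By (2.3),

$$n^{3/2}\big(\mathcal Q_n(\psi/n)-y^*\big)=\psi\cdot\sqrt n\,\mathsf E_nN_\tau+n^{3/2}\,\mathsf E_nR(\psi\cdot N/n). \tag{7.15}$$

The mean of the last term tends to $\Phi(\psi)$ by Theorem 4.3. Its variance is $O(n^{-1/2})$ by (7.10). By convexity, the term and its mean both converge to $\Phi$ locally uniformly, the former in probability. The central limit theorem and Lemma A.4 give the first two limits. The third follows by evaluating (7.15) for the independent testing sample at $\psi=n\psi_n$.

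(ii) Put $\chi=\mathcal Z(M(\psi/n))-y^*$. Then

$$0\le\max\{A,y^*+\chi\}-\max\{A,y^*\}-\chi1_{\{A<y^*\}}\le|\chi|\,1_{\{|A-y^*|\le|\chi|\}} .$$

The right-hand side has mean at most $C\,\mathsf E\chi^2=O(n^{-2})$, which is negligible on the scale $n^{-3/2}$. As in (i), the centered and rescaled criterion converges to $\sqrt{p_A}\,\psi\cdot\zeta+p_A\Phi(\psi)$. By homogeneity of $\Phi$, its minimizer is $V/p_A$. ∎

## A Supplementary material

We state the standard results used above.

**Lemma A.1** (Boundary regularity and Hopf's lemma; Friedman [1964], Chapters 2–4) *Let $\rho$ be smooth with $\nabla\rho\ne0$ in an open cylinder $Q$. Let $w$ be bounded and Borel on $Q\cap\{\rho>0\}$, with the mean value property for $\bar X$, and suppose $w\to0$ at $Q\cap\{\rho=0\}$. Then $\mathcal Lw=0$, and $\nabla w$ extends continuously to $Q\cap\{\rho=0\}$. In particular $w/\rho$ has a limit at each point of this set. If $w>0$, the limit is positive.*

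**Lemma A.2** (Support theorem and strong maximum principle; Stroock and Varadhan [1972], Friedman [1964]) *Let $s\mapsto(s,x_s)$ be a continuous curve from $z$ to $z'$. Under $\mathsf P_z$, the process stays in any given tube around the curve with positive probability. If the curve lies in an open set, the process killed on leaving that set has a positive transition density from $z$ to $z'$.*

**Lemma A.3** (van der Vaart [1998], Example 19.7 and Corollary 19.35) *If $|F_\psi-F_{\psi'}|\le\Lambda|\psi-\psi'|$ for $\psi,\psi'\in\mathbb R^K$, then*

$$\mathsf E\sup_{|\psi|\le r}|(\mathsf E_n-\mathsf E)(F_\psi-F_0)|\le C_K\,r\,(\mathsf E\Lambda^2/n)^{1/2}.$$

**Lemma A.4** (Convexity lemmas; Pollard [1991], Davis et al. [1992]) *For finite convex random functions on $\mathbb R^K$, pointwise convergence in probability to a deterministic function is locally uniform. If their finite-dimensional distributions converge to those of a convex random function with an almost surely unique minimizer, then their minimizers converge in law to that minimizer.*
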